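# Two nearest neighbours suffice for resampling a continuous noncausal Markov random field without phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study texture synthesis by a Gibbs sampler which copies each pixel from one of the $k$ best matching patches of a single image, chosen at random, with $k$ fixed. The conditional laws used by this sampler do not converge to the true ones. We prove that the synthesis can nevertheless be consistent, already for $k=2$.

The model is a $[0,1]$-valued Markov random field on $\mathbb Z^2$, with a known neighbourhood of $v$ pixels and a positive continuous conditional density. We observe $n$ patches, and the inner radius of the synthesized image is large compared with $\log^3 n$, with no upper bound. Then, almost surely, every cluster point of the invariant laws is a Gibbs measure of the model. The scheme is therefore consistent whenever this measure is unique, without any mixing assumption. Under Lipschitz and Dobrushin conditions, finite-dimensional distribution functions converge at rate $n^{-1/v}$ up to logarithms, after $O(\log^3 n)$ sweeps from any initial image. Both statements are false for $k=1$.

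## 1 Introduction

Nonparametric texture synthesis builds a large image from a small one by repeating a single operation. The neighbourhood of a pixel is compared with the neighbourhoods present in the sample, and the pixel is copied from a good match. Efros and Leung (1999) [5] choose among the matches which are almost as good as the best one, and Wei and Levoy (2000) [14] take the best one. These algorithms fill the image once, in a causal order. Paget and Longstaff (1998) [10] use full neighbourhoods and revisit the pixels with a Gibbs sampler, as is natural for a general Markov random field.

The statistical study of these methods began with Levina and Bickel (2006) [8], who proved the consistency of a kernel version of the causal algorithm for Markov mesh models. Truquet [12] extended this scheme to noncausal fields. He obtained consistency on a fixed rectangle and left open the case of a rectangle increasing to $\mathbb Z^2$. He also pointed out that the estimated conditional laws need not be compatible with any random field. In [13], consistency is studied under Dobrushin's contraction condition.

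This theory starts from a consistent estimate of the law of a pixel given its neighbours, so the number of matches among which one chooses must tend to infinity. Perturbation bounds for Gibbs samplers, such as those of Lin, Smith and Zhao (2026) [9], likewise concern conditional laws close to the true ones. Practical algorithms often keep only a few matches, and their conditional laws are then inconsistent.

The goal of this paper is to show that neither consistency nor compatibility of the conditional laws is needed. A random choice between the two best matches gives a consistent synthesis on arbitrarily large images, provided that the model has a positive continuous conditional density and a unique Gibbs measure. Uniqueness is already needed when the model is known. The result is uniform over initial images and boundary conditions, including those which depend on the sample. Under Lipschitz and Dobrushin conditions we obtain, up to logarithms, the rate $n^{-1/v}$. This is faster than the rate $n^{-1/(v+2)}$ given by the usual balance of bias and variance for a local average.

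The closest earlier results concern independent data. Matching with a fixed number of neighbours estimates an integral consistently (Abadie and Imbens (2006) [1]). Portier, Truquet and Yamane [11] obtained the rate $n^{-1/d}+n^{-1/2}$ for one step of nearest neighbour conditional sampling in dimension $d$, with queries drawn independently of the sample from a bounded density. Here each query is made of earlier outputs. The algorithm could therefore remain for ever in a small part of the sample, and with one neighbour this can happen. Our main task is to show that with two neighbours it does not.

Four tools are borrowed. We pass from averaged to almost sure bounds by running many trajectories in one environment, as Bordenave, Caputo and Salez [3] do for random digraphs. We also use the merging of rectangles familiar from bootstrap percolation [2], a moment inequality of Chatterjee [4], and the entropy method of Holley and Stroock [6].

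Our results are asymptotic for a fixed neighbourhood and continuous grey levels. We do not analyse the multiscale algorithm of [10], and we do not claim that our rate is optimal.

Section 2 gives the algorithm and the main results. Section 3 describes the space-time representation of the sampler and states the approximation theorem on which they rest. The proofs occupy the last two sections.

## 2 The nearest neighbour algorithm

### 2.1 Principle

Let $S=[0,1]$, let $X=(X_s)_{s\in\mathbb Z^2}$ be an $S$-valued random field, and fix $o\in\mathbb N^*$. We use the following notation.

- $\mathcal N=\{j\in\mathbb Z^2:0<\|j\|_\infty\le o\}$, $\mathcal B=\mathcal N\cup\{0\}$ and $v=|\mathcal N|\ge 8$.
- The *patch* at $s$ is $s+\mathcal B$, and the *context* of $s$ is $Y_s=(X_{s+j})_{j\in\mathcal N}$.
- $\|\cdot\|$ is the Euclidean norm on $\mathbb R^v$. Distances in $\mathbb Z^2$ are measured with $\|\cdot\|_\infty$.
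- For $T=(T_1,T_2)$, we set $I=\{1,\dots,T_1\}\times\{1,\dots,T_2\}$ and $n=T_1T_2$. The field is observed on $I+\mathcal B$.

For $y\in S^v$, list the elements of $I$ as $s_1(y),s_2(y),\dots$ by increasing value of $\|Y_s-y\|$, breaking ties lexicographically. Fix an integer $k$ and a probability vector $p=(p_1,\dots,p_k)$. Rank weights of this kind were used for time series by Lall and Sharma [7].

**The nearest neighbour resampling algorithm**

1. Choose a finite set $R\subset\mathbb Z^2$, the *canvas*, and an image $X^*\in S^{\mathbb Z^2}$. Its values outside $R$ form the boundary condition and are never modified.
2. Visit the sites of $R$ in lexicographic order. At site $i$, read the current context $y=(X^*_{i+j})_{j\in\mathcal N}$, draw an independent rank $K$ with law $p$, and set $X_i^*=X_{s_K(y)}$. We call $s_K(y)$ the *source* of the pixel.
3. Repeat step 2. Each repetition is a *sweep*.

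We write $\mathbb P^*$ and $\mathbb E^*$ for probabilities and expectations given the sample. The conditional law used in step 2 is
$$F_T(dx\mid y)=\sum_{l=1}^k p_l\,\delta_{X_{s_l(y)}}(dx).$$
For every $y$ and $n$, its distribution function is at uniform distance at least $1/(2k)$ from any continuous distribution function.

### 2.2 Consistency results

**(A1)** There is a continuous positive function $f$ on $S\times S^v$ such that, for every $s$, the law of $X_s$ given all the other pixels has density $f(\cdot\mid Y_s)$.

**(A2)** $\max_l p_l<1$.

Assumption (A2) holds for $k=2$ and $p=(1/2,1/2)$, and equally for $p=(0.99,\,0.01)$. Let $\mathcal G$ be the set of Gibbs measures, that is, of the laws on $S^{\mathbb Z^2}$ which satisfy (A1) with the same $f$. It contains the law $\mu$ of $X$, which is not assumed stationary or mixing.

**Theorem 1** *Assume (A1) and (A2). Almost surely, the following holds for every sequence of sample sizes with $n\to\infty$, every sequence of canvases such that*
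$$\operatorname{dist}(0,\mathbb Z^2\setminus R_T)/\log^3 n\to\infty, \tag{2.1}$$
*and every sequence of boundary conditions. Let $\mu_T$ be either*

*(a) any invariant law of the algorithm, or*

*(b) the law of the image obtained from any initial image after an independent number of sweeps, uniform on $\{1,\dots,m_T\}$, where $m_T/\log^3n\to\infty$.*

*Then every weak cluster point of $(\mu_T)$ belongs to $\mathcal G$. In particular, if $\mathcal G=\{\mu\}$, then $\mu_T\to\mu$ weakly.*

Neither (A2) nor uniqueness can be dispensed with, in the following sense.

*One neighbour is not enough.* Take $k=1$ and $T_1=T_2$. Let the canvas be a translate of $I$ centred near the origin, and let $X^*$ be the corresponding translate of $X$. The contexts are almost surely distinct, so every update leaves this image unchanged. The Dirac mass at $X^*$ is invariant. Cluster points of Dirac masses are Dirac masses, and these do not belong to $\mathcal G$.

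*Uniqueness is needed even when $f$ is known.* If $\mu'\in\mathcal G$ differs from $\mu$, choose a continuous $g$ with $\mu'(g)>\mu(g)$. For each canvas, some boundary condition gives $g$ a conditional $\mu'$-expectation at least $\mu'(g)$. The corresponding conditional laws are invariant for the exact Gibbs sampler and do not converge to $\mu$.

### 2.3 A convergence rate and the absence of copying

For the rate we add a Lipschitz condition and Dobrushin's condition, in the form used in [12].

**(H)** There are a constant $C_1$ and numbers $L_j>0$ with $L=\sum_{j\in\mathcal N}L_j<1$ such that, for all $y,y'\in S^v$,
$$\int_S|f(a\mid y)-f(a\mid y')|\,da\le C_1\|y-y'\|,$$
$$\int_S\Big|\int_0^x\big(f(a\mid y)-f(a\mid y')\big)\,da\Big|\,dx\le\sum_jL_j|y_j-y_j'| .$$

**Theorem 2** *Assume (A1), (A2) and (H), and let $\Lambda\subset\mathbb Z^2$ be finite. There is a constant $C$ such that, almost surely, for all large $n$, the following holds. For every canvas with $\operatorname{dist}(0,\mathbb Z^2\setminus R)\ge C\log^3n$, every initial image and boundary condition, and every $m\ge C\log^3n$, the image after $m$ sweeps satisfies*
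$$\sup_{x\in S^\Lambda}\big|\mathbb P^*(X_i^*\le x_i,\ i\in\Lambda)-\mathbb P(X_i\le x_i,\ i\in\Lambda)\big|\le(\log n)^C\,n^{-1/v}.$$

The bound applies in particular to every invariant law, and it does not deteriorate as the canvas grows.

A randomly shifted copy of the sample can also have the right local laws. The next result shows that the algorithm does not produce such a copy, even when it starts from one.

**Proposition 1** *Assume (A1) and (A2), and let $J^*_i$ be the source of pixel $i$ after $m$ sweeps. There is a constant $C$ such that, almost surely, for all large $n$, and for all canvases, initial images, boundary conditions and $m$ as in Theorem 2,*
$$\max_{s\in I}\mathbb P^*(J_0^*=s)\le(\log n)^Cn^{-2/v},\qquad \max_{j\in\mathcal N}\mathbb P^*(\|J_j^*-J_0^*\|_\infty\le4o)\le(\log n)^Cn^{-1/v}.$$

## 3 The space-time approach

From now on, $c$ and $C$ are positive constants which depend only on $o$, $f$, $p$ and, where relevant, $\Lambda$. They may change from line to line, and $n$ is always taken large enough.

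### 3.1 The lattice of updates

Put $Q=(o+1)^2$ and $\ell(i)=(o+1)i_1+i_2$. For $j\in\mathcal N$ we have $0<|\ell(j)|<Q$, and $\ell(j)<0$ exactly when $j$ precedes $0$ lexicographically. We represent the update of site $i$ in sweep $m$ by the *node* $(i,\ell(i)+Qm)$ of the lattice
$$\mathbb L=\{(i,\tau)\in\mathbb Z^2\times\mathbb Z:\ \tau\equiv\ell(i)\bmod Q\}.$$
We call $\tau$ the *level* of the node.

Set $e_j=(j,\ell(j))$ if $\ell(j)<0$, and $e_j=(j,\ell(j)-Q)$ otherwise. The update at node $u$ reads the values written at its *parents* $u+e_j$, $j\in\mathcal N$, which lie between $1$ and $Q-1$ levels below $u$. The *query*, source and value at $u$ are therefore
$$y_u=(\xi_{u+e_j})_{j\in\mathcal N},\qquad J_u=s_{K_u}(y_u),\qquad \xi_u=X_{J_u}, \tag{3.1}$$
where the ranks $K_u$ are independent with law $p$.

Note that $e_j+e_{-j}=(0,-Q)$. By walking from $i$ to $i'$ and then descending, we see that
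$$(i',\tau')\in\mathbb L\text{ is an ancestor of }(i,\tau)\text{ whenever }\tau-\tau'>Q\|i-i'\|_\infty. \tag{3.2}$$

Let $\phi$ be a function of the values at finitely many nodes, none of higher level than $u$. We denote by $\gamma_u\phi$ the function obtained by integrating $\xi_u$ against $f(\cdot\mid y_u)$. The exact Gibbs sampler satisfies $\mathbb E(\phi-\gamma_u\phi)=0$.

### 3.2 The approximation theorem

Set
$$\lambda=\lceil\log n\rceil,\qquad t=2\lambda^3,\qquad \rho=(\lambda^{10}/n)^{1/v},$$
$$\mathcal U=\{(i,\tau)\in\mathbb L:\ -2t<\tau\le0,\ \|i\|_\infty\le t+o|\tau|\}.$$
Let $\partial\mathcal U$ be the set of parents of nodes of $\mathcal U$ which are not in $\mathcal U$. All of them have level at most $-2t$. We have $|\mathcal U|\le C\lambda^9$ and $|\partial\mathcal U|\le C\lambda^6$.

For $\sigma\in I^{\partial\mathcal U}$, the *run with input $\sigma$* is defined by $J_u=\sigma(u)$ and $\xi_u=X_{\sigma(u)}$ on $\partial\mathcal U$, and by (3.1) on $\mathcal U$. We treat the nodes by nondecreasing level, with the node $0$ last. The law of the run given the sample is denoted by $\mathbb P_\sigma^*$. Finally, let
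$$\omega(\rho)=\sup_{\|y-y'\|\le\rho}\int_S|f(a\mid y)-f(a\mid y')|\,da .$$

**Theorem 3** *Assume (A1) and (A2). For each $T$, let $\Phi_T$ be a nonrandom family of at most $e^{\lambda^2}$ Borel functions from $S^{\mathcal U}$ to $[-1,1]$. Almost surely, for all large $n$ and all inputs $\sigma$:*

*(i) $|\mathbb E_\sigma^*(\phi-\gamma_0\phi)|\le\lambda^C\rho+\omega(\rho)$ for all $\phi\in\Phi_T$;*

*(ii) $\mathbb P^*_\sigma(J_0=s)\le\lambda^C\rho^2$ for all $s\in I$;*

*(iii) $\mathbb P^*_\sigma(\|J_0-J_u\|_\infty\le4o\text{ for some }u\in\mathcal U\setminus\{0\})\le\lambda^C\rho$.*

In the algorithm, the ranks in $u+\mathcal U$ are independent of the sources in $u+\partial\mathcal U$, which lie at lower levels. By conditioning on these sources, Theorem 3 applies at any node $u$ such that $u+(\mathcal U\cup\partial\mathcal U)$ consists of updates which are actually performed. This holds after $C\lambda^3$ sweeps at every site at distance at least $C\lambda^3$ from $\mathbb Z^2\setminus R$. The size of the canvas plays no other role.

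The proof has three parts. A counting argument shows that no small set of patches can trap the algorithm. Once the algorithm leaves the patches already visited, it outputs an unseen value, which forces all descendant queries to reach unseen patches as well. The last source is then spread over so many patches that their individual errors average out.

## 4 Annex

### 4.1 Proof of Theorem 3

Fix $\theta\in[1/2,1)$ with $\max_lp_l\le\theta$, and constants with $0<c_0\le f\le C_0$. By (A1), a pixel has a conditional density between $c_0$ and $C_0$ given any collection of other pixels. Put
$$M=\lambda^8,\qquad N=\lambda^{60},\qquad\eta=\lambda^{-1/2},\qquad h=(v+1)N\rho .$$

The *candidates* of $y\in S^v$ are the elements of
$$\mathcal C(y)=\{s\in I:\|Y_s-y\|\le\rho\}.$$
We call $y$ *regular* if $k\le|\mathcal C(y)|\le\lambda^{11}$. The source chosen for a regular query is one of its candidates.

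#### Two properties of the sample

**Lemma 1** *There is an event $\mathcal E_1$ with $\mathbb P(\mathcal E_1^c)\le e^{-c\lambda^{10}}$ on which every $y\in S^v$ is regular and, for every $y$ and every $j\in\mathcal N$,*
$$\big|\{s\in I:\ |X_{s+j'}-y_{j'}|\le\rho\text{ for all }j'\in\mathcal N\setminus\{j\}\}\big|\le C\lambda^{10}/\rho. \tag{4.1}$$

**Proof of Lemma 1** Divide $S^v$ into cubes of side $1/\lceil\sqrt v/\rho\rceil$, and divide $I$ into its $v+1$ residue classes modulo $2o+1$. Patches of one class are disjoint. Given the other contexts of its class, a context therefore falls in a given cube with probability between $c\rho^v$ and $C\rho^v$.

By comparison with binomial variables and Chernoff's bounds, every cube contains between $c\lambda^{10}$ and $C\lambda^{10}$ contexts, except with probability $Cne^{-c\lambda^{10}}$. A ball of radius $\rho$ centred in $S^v$ contains a cube and meets at most $C$ cubes. The region in (4.1) meets at most $C/\rho$ cubes. $\square$

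Call $A\subset I$ *dispersed* if $|A|\le N$ and, for every $A'\subset A$, at least $(1-\eta)|A'|$ intervals of length $h$ are needed to cover $\{X_w:w\in A'+\mathcal B\}$. Let $\mathcal E_2$ be the event that every subset of $I$ with at most $N$ elements is dispersed.

**Lemma 2** *Almost surely, $\mathcal E_2$ holds for all large $n$.*

**Proof of Lemma 2** Join two sites when their patches intersect. There are at most $n^bC^m$ sets $A'\subset I$ with $m$ elements and $b$ connected components. Applying the inequality $|E+\mathcal B|\ge|E|+v$ to each component gives $|A'+\mathcal B|\ge m+vb$.

Let $q$ be the largest integer strictly smaller than $(1-\eta)m$. The trace on $S$ of any interval of length $h$ lies in one of at most $2/h$ fixed intervals of length $2h$. Hence, for $m\le N$, the probability that the values of some such $A'$ can be covered by $q$ intervals of length $h$ is at most
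$$n^bC^m(2/h)^q(2C_0qh)^{m+vb}\le\lambda^{Cm}h^{m-q}.$$
Here we used $nh^v\le\lambda^C$ and $b,q\le m\le N$.

Since $m-q\ge\eta m$, we have $h^{(m-q)/2}\le e^{-cm\sqrt\lambda}\le\lambda^{-Cm}$. Since also $m-q\ge1$, the probability is at most $h^{1/2}$. Summing over $m$ and $b$ gives
$$\mathbb P(\mathcal E_2^c)\le N^2h^{1/2}\le n^{-1/(3v)}.$$

Now group the values of $T$ into the sets $[2^{a_1},2^{a_1+1})\times[2^{a_2},2^{a_2+1})$. In each group, repeat the computation with the largest $I$, $N$, $h$ and the smallest $\eta$. The probability that $\mathcal E_2$ fails for some $T$ in the group is at most $C2^{-(a_1+a_2)/(3v)}$. These bounds are summable, and the Borel–Cantelli lemma applies. $\square$

#### Small sets of patches are not traps

A *block* is a set of the form $\{(i,\tau)\in\mathbb L:\|i-i_0\|_\infty\le\lambda,\ \tau_0<\tau\le\tau_0+\lambda\}$.

**Lemma 3** *Fix any sample, any input, a block $\Gamma\subset\mathcal U$, the ranks at all levels below $\Gamma$, and a dispersed set $A$. The probability that $J_u\in A\cap\mathcal C(y_u)$ for all $u\in\Gamma$ is at most $1-\eta$.*

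**Proof of Lemma 3** Suppose the contrary. Write $P$ for the probability over the remaining ranks, and $H_u$ for the event $J_u\in A\cap\mathcal C(y_u)$.

Cut the finite set $\{X_w:w\in A+\mathcal B\}$ into *clusters* at its gaps larger than $\rho$. Each cluster has diameter at most $h$. Let $\Gamma^\circ$ be the set of nodes of $\Gamma$ whose parents all lie in $\Gamma$. Then $|\Gamma^\circ|\ge(1-C/\lambda)|\Gamma|\ge(1-\eta)|\Gamma|$. For a cluster $Z$ and $s\in A$, set
$$\beta(Z)=\frac1{|\Gamma|}\sum_{u\in\Gamma}P(H_u,\ \xi_u\in Z),$$
$$\pi(s)=\frac1{|\Gamma|}\sum_{u\in\Gamma^\circ}P(J_u=s,\ H_u,\ H_{u+e_j}\text{ for all }j\in\mathcal N).$$
Our supposition gives $1-\eta\le\sum_Z\beta(Z)\le1$ and $1-2\eta\le\sum_s\pi(s)\le1$.

On the event defining $\pi(s)$, the values $X_{s+j}$ and $\xi_{u+e_j}$ are within $\rho$ of each other, so they lie in the same cluster. Moreover, given the lower levels, $J_u=s$ has probability at most $\theta$. Therefore
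$$\sum_{s:\,X_{s+j}\in Z}\pi(s)\le\beta(Z)\quad\text{for }j\in\mathcal B, \tag{4.2}$$
$$\pi(s)\le\theta\beta(Z)\quad\text{if }j\in\mathcal N\text{ and }X_{s+j}\in Z. \tag{4.3}$$

By (4.2), if $\pi(s)>x$, all the values of the patch at $s$ lie in clusters with $\beta(Z)>x$. Since $A$ is dispersed,
$$|\{Z:\beta(Z)>x\}|\ge(1-\eta)\,|\{s:\pi(s)>x\}|\qquad\text{for all }x>0 .$$
Integration gives $\sum_Z\min(\beta(Z),x)\ge\sum_s\min(\pi(s),x)-\eta$. With $g(x)=\sum_Z(\beta(Z)-x)_+$, we obtain
$$g(x)\le3\eta+\sum_s(\pi(s)-x)_+ .$$

Fix $j\in\mathcal N$. For each cluster $Z$,
$$\sum_{s:\,X_{s+j}\in Z}(\pi(s)-x)_+\le(\beta(Z)-x/\theta)_+ .$$
Indeed, if exactly one term is positive, it is at most $\theta(\beta(Z)-x/\theta)$ by (4.3). If several terms are positive, their sum is at most $\beta(Z)-2x$ by (4.2), and $2\ge1/\theta$.

Thus $g(x)\le3\eta+g(x/\theta)$, and $g(1)=0$. Let $m$ be the least integer with $\theta^m\le1/(2N)$. Then $g(\theta^m)\le3m\eta\le C\eta\log\lambda$, which tends to $0$. But at most $N$ clusters have $\beta(Z)>0$, so $g(\theta^m)\ge1/2-\eta$. This is a contradiction. $\square$

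#### Revealing the sample along the runs

Fix an input $\sigma$ and a site $s_0\in I$. We perform $M$ successive runs with input $\sigma$, on the same sample and with independent ranks. In Lemmas 4 and 5, probabilities refer to both the sample and the ranks. We reveal the sample progressively.

We maintain a list of rectangles at mutual distance greater than $2o$, whose union $D$ has been revealed. To *insert* rectangles, we add them to the list. Then, as long as two rectangles are at distance at most $2o$, we replace them by the smallest rectangle containing both. We call this a *merger*. Finally, we reveal the remaining hidden pixels of the rectangles, one at a time.

The exploration is as follows.

1. At the outset, insert the patches at $s_0$ and at the sites $\sigma(u)$, $u\in\partial\mathcal U$.
2. At a node $u$, the query $y_u$ is known. Observe, in a single step, the set $\mathcal C(y_u)$ and the contexts of its elements. If $y_u$ is not regular, abandon the exploration. Otherwise insert those patches of candidates which are not contained in $D$, and draw $K_u$.
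3. At the end of each run, insert $J_0+[-2o,2o]^2$.

The sum over the list of (width $+$ height $+\,4o$) does not increase in a merger. At most $C\lambda^{28}$ rectangles of bounded size are inserted, so $|D|\le C\lambda^{56}\le N$ throughout. We call *history* everything observed up to a given step.

**Lemma 4** *At any step before abandonment, let $w_1,\dots,w_m$ be distinct hidden sites and let $E_1,\dots,E_m$ be Borel sets, all determined by the history. Given the history, the probability that $X_{w_l}\in E_l$ for all $l$ is at most $\prod_l2C_0\operatorname{Leb}(E_l)$.*

**Proof of Lemma 4** Fix all ranks and all pixels except $X_w$. As long as $w$ is hidden, no site having $w$ in its context has been a candidate. Hence all values of $X_w$ which leave $w$ hidden at the given step produce the same history. If there is such a value, then this history is produced by every value at distance more than $\rho$ from all coordinates of its queries.

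The excluded values have Lebesgue measure at most $2vM|\mathcal U|\rho\le1/(2C_0)$. Given the history and all other pixels, a hidden pixel thus has density at most $2C_0$. Successive conditioning completes the proof. $\square$

Let $\mathcal I$ be the event that a run has the following three properties:

- all its queries are regular;
- $\|J_0-J_u\|_\infty>4o$ for all $u\in(\mathcal U\cup\partial\mathcal U)\setminus\{0\}$;
- $|X_w-\xi_u|>\rho$ for all such $u$ and all $w$ in the *ring* $\{w:o<\|w-J_0\|_\infty\le2o\}$.

**Lemma 5** *For each run there are events $\mathcal Z$ and $\mathcal Z'$, determined by the history at the end of that run, with the following properties. Given the preceding runs, their probabilities are at most $\lambda^C\rho^2$ and $\lambda^C\rho$ respectively. On $\mathcal E_1\cap\mathcal E_2$, we have $J_0\ne s_0$ outside $\mathcal Z$, and $\mathcal I$ holds outside $\mathcal Z'$.*

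**Proof of Lemma 5** If the insertion at a node $u$ causes no merger, call the inserted patches the *islands created at $u$*. Their centres are still hidden after the contexts have been observed. A *coincidence* occurs when the value at such a centre turns out to be within $2\rho$ of a previously revealed value. Call $u$ *fresh* if all its candidates are centres of islands created at $u$.

Split the run into stage 1, with levels in $(-2t,-t]$, and stage 2, with levels in $(-t,0]$. For $a\in\{1,2\}$, we use the following notation.

- $D_a$ is the revealed set at the start of stage $a$, and $A_a=\{s\in I:s+\mathcal B\subset D_a\}$. The inputs and all nodes before stage $a$ have their source in $A_a$.
- $\mathcal V_a$ is the set of nodes in the last $Q$ levels of stage $a$.
- The *column* of $(i,\tau)\in\mathcal V_a$ is the set of nodes in the first $\lambda^3$ levels of stage $a$ whose site is within $\lambda$ of $i$. It is a stack of $\lambda^2$ blocks contained in $\mathcal U$.

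Fix one of the vectors $e_j$ and call it $e$.

*The bad events.* Let $\mathcal Z$ be the event that one of the following happens in the run, before any abandonment.

(a) *A merger occurs at some node.* A patch meets at most one rectangle of the list. If it is not contained in $D$, one of its sides is entirely hidden, so at least three pixels of its context are hidden.

A merger requires one of two situations. In the first, such a patch is a candidate and lies within $2o$ of $D$. There are at most $CN$ possible patches. In the second, two candidates have patches disjoint from $D$ and within $2o$ of each other. There are at most $Cn$ possible pairs, and the two contexts contain at least $v+3$ pixels. By Lemma 4, (a) has probability at most
$$C|\mathcal U|(N\rho^3+n\rho^{v+3})\le\lambda^C\rho^3 .$$

(b) *At least two coincidences occur.* At most $|\mathcal U|\lambda^{11}$ centres are revealed, and each gives a coincidence with conditional probability at most $8C_0N\rho$. So (b) has probability at most $\lambda^C\rho^2$.

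(c) *For some $a$, the set $A_a$ is dispersed and contains all the sources of the column of some node of $\mathcal V_a$.* Condition on the whole sample and on the ranks before stage $a$, and apply Lemma 3 to the successive blocks. The probability is at most $|\mathcal U|(1-\eta)^{\lambda^2}\le1/n$.

(d) *There are distinct $u,u'\in\mathcal U$ such that, for all $1\le m\le\lambda^2$, the nodes $u+me$ and $u'+me$ belong to $\mathcal U$ and have the same source.* Suppose that the level of $u$ is at least that of $u'$. Condition on the sample and on the ranks of all nodes other than $u+me$ whose level is at most that of $u+me$. This determines the equalities for larger values of $m$, and leaves probability at most $\theta$ for the $m$-th equality. So (d) has probability at most $|\mathcal U|^2\theta^{\lambda^2}\le1/n$.

Hence $\mathcal Z$ has conditional probability at most $\lambda^C\rho^2$.

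We now show that the node $0$ is fresh on $(\mathcal E_1\cap\mathcal E_2)\setminus\mathcal Z$. On this event there is no abandonment and both sets $A_a$ are dispersed. Choose a stage $a$ which contains no coincidence. Since there is no merger, every candidate from the start of this stage onwards is either in $A_a$ or is the centre of an island created since that start. Call a node *new* if its source is not in $A_a$.

*Step 1: new nodes spread.* The value of a new node of stage $a$ is more than $2\rho$ away from all values on $D_a$. Its children have no candidate in $A_a$, so they are new.

Let $u\in\mathcal V_a$. Since (c) fails, its column contains a new node. By (3.2), this node is an ancestor of $u+me$ for every $0\le m\le\lambda^2$. All these nodes are therefore new, and $u$ has no candidate in $A_a$.

*Step 2: the nodes of $\mathcal V_a$ are fresh.* Suppose that $u\in\mathcal V_a$ shares a candidate with another node $u'$ of stage $a$. Then $|\xi_{u+e}-\xi_{u'+e}|\le2\rho$. Since $u+e$ is new and the stage has no coincidence, this forces $J_{u+e}=J_{u'+e}$. In particular $u'+e$ is new, so it belongs to stage $a$, and it shares a candidate with $u+e$.

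Repeating the argument $\lambda^2$ times gives (d), which is excluded. So $u$ shares no candidate with another node of stage $a$, and it is fresh. If $a=2$, the claim is proved, since $0\in\mathcal V_2$.

*Step 3: freshness persists.* Suppose $a=1$. We show by induction, in the order of the run, that every node $u$ of stage 2 is fresh. All nodes from the beginning of $\mathcal V_1$ up to but excluding $u$ are fresh, and they include the parents of $u$. So the source of a parent is not the source of any other node preceding $u$.

Call an island centre of the run *spoiled* if its value is within $2\rho$ of a value on $D_1$ or of the value of another island centre. There is at most one coincidence, and an interval of length $4\rho$ contains at most two values which are more than $2\rho$ apart. Thus at most three centres are spoiled. As $v\ge8$, some parent $u+e_j$ has an unspoiled source.

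It follows that $u$ has no candidate in $A_1$. If $u$ shared a candidate with an earlier node $u'$ of the run, we would have $|\xi_{u+e_j}-\xi_{u'+e_j}|\le2\rho$. This would give $J_{u+e_j}=J_{u'+e_j}$, and hence $u=u'$. So $u$ is fresh.

*Conclusion.* When the node $0$ is fresh, the patch at $J_0$ is at distance more than $2o$ from the rest of $D$. So $J_0\neq s_0$, the second property of $\mathcal I$ holds, and the ring is still hidden. Let $\mathcal Z'$ be the union of $\mathcal Z$ and the event that $0$ is fresh but the third property fails. By Lemma 4, this last event has probability at most $\lambda^C\rho$. $\square$

#### Proof of (ii) and (iii)

Given the sample, the $M$ runs are independent. Lemma 5 therefore gives
$$\mathbb E\big[\mathbf 1_{\mathcal E_1\cap\mathcal E_2}\,\mathbb P_\sigma^*(J_0=s_0)^M\big]\le(\lambda^C\rho^2)^M,\qquad \mathbb E\big[\mathbf 1_{\mathcal E_1\cap\mathcal E_2}\,\mathbb P_\sigma^*(\mathcal I^c)^M\big]\le(\lambda^C\rho)^M .$$
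There are at most $e^{C\lambda^7}$ pairs $(\sigma,s_0)$, and $e^{C\lambda^7-M}$ is summable over $T$. We apply Markov's inequality, the Borel–Cantelli lemma, and Lemmas 1 and 2. For a suitable $\delta=\lambda^C\rho^2$, almost surely, for all large $n$ and all $\sigma$,
$$\max_s\mathbb P_\sigma^*(J_0=s)\le\delta,\qquad\mathbb P^*_\sigma(\mathcal I^c)\le\lambda^C\rho. \tag{4.4}$$
This proves (ii) and (iii).

#### Proof of (i)

We use the following result.

**Lemma 6** (Chatterjee [4], Theorem 1.5(iii)) *Let $(X,X')$ be an exchangeable pair in a separable metric space, and let $F$ be a bounded antisymmetric function. Put*
$$\Xi(X)=\mathbb E[F(X,X')\mid X],\qquad \Delta=\tfrac12\mathbb E\big[\,|\Xi(X)-\Xi(X')|\,|F(X,X')|\,\big|\,X\big].$$
*Then $\mathbb E\,\Xi^{2M}\le(2M-1)^M\,\mathbb E\,\Delta^M$ for every positive integer $M$.*

Fix $\sigma$ and $\phi$. Write $\phi=\phi(\xi^-,\xi_0)$, where $\xi^-$ collects the values at the nodes other than $0$. Set
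$$\psi=\phi(\xi^-,X_{J_0})-\int_S\phi(\xi^-,a)f(a\mid Y_{J_0})\,da,$$
$$W_s=\mathbb P_\sigma^*(\mathcal I,\ J_0=s),\qquad G_s=\mathbb E_\sigma^*\big[\psi\,\mathbf 1_{\mathcal I}\mathbf 1_{J_0=s}\big],\qquad \widetilde G_s=G_s\min(1,\delta/W_s),$$
with $\widetilde G_s=0$ if $W_s=0$. Then $|G_s|\le2W_s$ and $|\widetilde G_s|\le2\delta$. We shall bound $\Xi=\sum_{s\in I}\widetilde G_s$.

*Centring.* Consider a sequence of ranks for which $\mathcal I$ holds and $J_0=s$. Any context containing the pixel $s$ also contains a pixel of the ring. Such a context cannot be a candidate of any query of the run, whatever the value of $X_s$. Moreover, no other node or input has source $s$.

Changing $X_s$ therefore preserves all the sources, the vector $\xi^-$ and the event $\mathcal I$. So $W_s$ does not depend on $X_s$, and (A1) gives
$$\mathbb E[\widetilde G_s\mid X_w,\ w\ne s]=0 .$$

Let $X^{(s)}$ be obtained from $X$ by redrawing $X_s$ with density $f(\cdot\mid Y_s)$. Let $X'=X^{(s)}$ for a uniform $s\in I$, so that $(X,X')$ is exchangeable. Put $F(X,X')=n(\widetilde G_s(X)-\widetilde G_s(X'))$ when the two fields differ exactly at $s\in I$, and $F=0$ otherwise. Then $\mathbb E[F\mid X]=\Xi$.

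*Effect of one pixel.* Define the *outcome* of a sequence of ranks to be $(J_0,\psi)$ if $\mathcal I$ holds, and a fixed symbol otherwise. Let $\alpha_s$ be the probability, over the ranks, that the outcomes for $X$ and $X^{(s)}$ differ. In passing from $X$ to $X^{(s)}$, the vectors $(W_{s'})$ and $(G_{s'})$ change by at most $2\alpha_s$ and $4\alpha_s$ in $\ell^1$.

On the convex set $\{|G|\le2W\}$, the partial derivatives of $G\min(1,\delta/W)$ in $G$ and $W$ are bounded by $1$ and $2$. Hence $|\Xi(X)-\Xi(X^{(s)})|\le8\alpha_s$, and
$$\Delta\le16\,\delta\sum_{s\in I}\mathbb E[\alpha_s\mid X].$$

Suppose that $X\in\mathcal E_1$, and fix the ranks. The outcome can change in only two cases.

- The site $s$ is an input source or lies within $2o$ of a candidate of the run. There are at most $\lambda^C$ such sites.
- The new value of $X_s$ turns some site $s-j$, $j\in\mathcal N$, into a candidate of a query of the original run. For each query and each $j$, (4.1) leaves at most $C\lambda^{10}/\rho$ possible sites $s$. For each of them, the new value is suitable with probability at most $2C_0\rho$.

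Consequently $\Delta\le\lambda^C\rho^2$ on $\mathcal E_1$, while $\Delta\le16n$ always. Lemmas 6 and 1 give
$$\mathbb E\,\Xi^{2M}\le(2M)^M\big((\lambda^C\rho^2)^M+(16n)^Me^{-c\lambda^{10}}\big)\le(\lambda^{C}\rho)^{2M}.$$

We apply Markov's inequality and sum over the at most $e^{C\lambda^7}$ pairs $(\sigma,\phi)$. Almost surely, for large $n$, we have $|\Xi|\le\lambda^C\rho$ for all these pairs.

By (4.4), $\widetilde G_s=G_s$ for all $s$, so $\Xi=\mathbb E^*_\sigma[\psi\mathbf 1_{\mathcal I}]$. On $\mathcal I$ we have $\|Y_{J_0}-y_0\|\le\rho$, and thus $|\phi-\gamma_0\phi-\psi|\le\omega(\rho)$. Finally,
$$|\mathbb E_\sigma^*(\phi-\gamma_0\phi)|\le|\Xi|+\omega(\rho)+2\mathbb P_\sigma^*(\mathcal I^c)\le\lambda^C\rho+\omega(\rho).\qquad\square$$

### 4.2 Proofs of the results of Section 2

**Proof of Theorem 1** For each finite set of nodes of nonpositive level, choose a countable dense family of continuous $[-1,1]$-valued functions of their values. List all these functions in one sequence. Let $\Phi_T$ consist of those among the first $\lambda$ which depend only on $\mathcal U$. We work on the almost sure event given by Theorem 3.

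In case (a), run the stationary chain with sweeps indexed by $\mathbb Z$. In case (b), run the chain indefinitely and renumber the sweeps so that the randomly chosen one has number $0$. At nodes which are not actual updates, let $\xi_u$ be the boundary or initial value of the site.

This defines a law on the compact space $S^{\mathbb L}$, under which $(\xi_{(i,\ell(i))})_{i\in\mathbb Z^2}$ has law $\mu_T$. It is invariant under translation by $(0,Q)$ in case (a), and invariant up to $1/m_T$ in total variation in case (b).

Given a convergent subsequence of $(\mu_T)$, extract a further subsequence along which these space-time laws converge. The limit is invariant under $(0,Q)$. Fix a node $u$. By (2.1) and the condition on $m_T$, Theorem 3 applies at $u$ with probability tending to one. Since $\omega(\rho)\to0$ and $\gamma_u$ preserves continuity, the limit satisfies
$$\mathbb E(\phi-\gamma_u\phi)=0 \tag{4.5}$$
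for every continuous function $\phi$ of finitely many nodes of level at most that of $u$. Theorem 4 below shows that the cluster point of $(\mu_T)$ belongs to $\mathcal G$. $\square$

Identity (4.5) is immediate for a sampler whose conditional distribution functions converge uniformly. The same proof thus gives the conclusion of Theorem 1(a) for the kernel scheme of [12], under (A1) and the assumptions which ensure that uniform convergence, for canvases increasing to $\mathbb Z^2$ at any speed.

**Proof of Theorem 2** Renumber the sweeps so that the last one has number $0$. Let $\mathcal W$ consist of the nodes $(i,\ell(i))$, $i\in\Lambda$, and of their ancestors of level greater than $-\lambda^2$. Enumerate it by nondecreasing level as $u_1,\dots,u_q$, where $q\le C\lambda^6$.

For $x\in\{0,1/n,\dots,1\}^\Lambda$, define
$$g_q=\mathbf 1\{\xi_{(i,\ell(i))}\le x_i\text{ for all }i\in\Lambda\},\qquad g_{l-1}=\gamma_{u_l}g_l .$$
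The function $g_l$ depends only on nodes of $u_l+\mathcal U$. Take for $\Phi_T$ the translates of all these functions by $-u_l$. There are fewer than $e^{\lambda^2}$ of them. By (H) we have $\omega(\rho)\le C_1\rho$, so Theorem 3(i) gives
$$|\mathbb E^*g_q-\mathbb E^*g_0|\le\sum_{l=1}^q|\mathbb E^*(g_l-\gamma_{u_l}g_l)|\le\lambda^C\rho .$$

The function $g_0$ is the expectation of $g_q$ under exact Gibbs updates on $\mathcal W$, given the values below $\mathcal W$. By Lemma 7 below, $\mathbb P(X_i\le x_i,\ i\in\Lambda)$ is an average of $g_0$. It remains to bound the oscillation of $g_0$.

Couple two exact samplers $\xi,\xi'$ on $\mathcal W$ with different starting values. Below the level $\tau_*=\min_{i\in\Lambda}\ell(i)$, use the quantile coupling. By (H),
$$\mathbb E|\xi_u-\xi'_u|\le\sum_jL_j\,\mathbb E|\xi_{u+e_j}-\xi'_{u+e_j}| .$$
By induction, $\mathbb E|\xi_u-\xi_u'|\le L^{(\tau+\lambda^2)/Q}$ at each level $\tau<\tau_*$.

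The number of remaining nodes does not depend on $n$. Use maximal couplings for them. By the first condition in (H), they all agree except with probability $CL^{\lambda^2/Q}\le1/n$. So $g_0$ has oscillation at most $1/n$.

This proves the bound on the grid. It extends to all $x$ by monotonicity, with an additional error $C/n$, since the pixels of $X$ have bounded densities. $\square$

**Proof of Proposition 1** Apply Theorem 3(ii) and (iii). For (iii), note that of the updates of two neighbouring sites in the same sweep, one is a parent of the other. $\square$

## 5 Some tools for the consistency: the exact sampler

In this section $f$ is known, and only (A1) is used.

**Lemma 7** *Let $\Lambda$ be finite and $\tau<\min_{i\in\Lambda}\ell(i)$. Let $\mathcal W$ consist of the nodes $(i,\ell(i))$, $i\in\Lambda$, and their ancestors of level greater than $\tau$. Suppose that the nodes with level in $(\tau-Q,\tau]$, one for each site, carry an image with law $\nu\in\mathcal G$. Draw the nodes $u\in\mathcal W$ by nondecreasing level, each with density $f(\cdot\mid y_u)$. Then $(\xi_{(i,\ell(i))})_{i\in\Lambda}$ is distributed as the marginal of $\nu$ on $\Lambda$.*

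**Proof of Lemma 7** Regard each draw as overwriting one pixel of the image. When $u$ is drawn, its parents have been written. The next nodes at their sites have higher level than $u$, so they have not been written. Hence $y_u$ is the current context, and the draw is a single-site Gibbs update, which preserves $\nu$. The set $\mathcal W$ is finite, and its last node at a site $i\in\Lambda$ is $(i,\ell(i))$. $\square$

The next result is a version of the theorem of Holley and Stroock [6] for continuous values and a deterministic scan. The proof follows their method.

**Theorem 4** *Let $(\xi_u)_{u\in\mathbb L}$ have a law which is invariant under translation by $(0,Q)$ and satisfies (4.5) at every node. Then the law of $(\xi_{(i,\ell(i))})_{i\in\mathbb Z^2}$ belongs to $\mathcal G$.*

**Proof of Theorem 4** By (4.5), each $\xi_u$ has density $f(\cdot\mid y_u)$ given the other nodes of the same or lower level. Let $\nu_\tau$ be the law of the image carried by the levels in $(\tau-Q,\tau]$. Then $\nu_{\tau+Q}=\nu_\tau$. The law $\nu_\tau$ is obtained from $\nu_{\tau-1}$ by independent Gibbs updates on
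$$V_\tau=\{i:\ell(i)\equiv\tau\bmod Q\},$$
a set which contains no two neighbours. By Lemma 7, it suffices to show that every $\nu_\tau$ belongs to $\mathcal G$.

Let $H(\nu;\Lambda)$ be the relative entropy of $\nu$ with respect to $\mu$ on a finite set $\Lambda$. All the marginals used below have densities between $c_0^{|\Lambda|}$ and $C_0^{|\Lambda|}$, so these entropies are finite.

Fix $\tau$ and write $V=V_\tau$. For finite disjoint sets $E\subset V$ and $\Lambda\supset E+\mathcal N$, put
$$K(E\mid\Lambda)=H(\nu_{\tau-1};\Lambda\cup E)-H(\nu_{\tau-1};\Lambda).$$
This is the mean relative entropy of the conditional law on $E$ given $\Lambda$, with respect to the product of the densities $f$. It is nonnegative and obeys the chain rule. By convexity, it increases with $\Lambda$.

For $r\ge1$, set
$$\Lambda_r=[-or,or]^2,\qquad E_r=V\cap(\Lambda_r\setminus\Lambda_{r-1}),\qquad\Lambda_r'=(\Lambda_r\setminus V)\cup E_r,$$
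$$b_r(\tau)=K(E_r\mid\Lambda_{r+1}\setminus V),\qquad d_r(\tau)=K(V\cap\Lambda_{r-1}\mid\Lambda_r'),$$
with $\Lambda_0=\{0\}$. The properties of $K$ give
$$d_r(\tau)\ge b_1(\tau)+\dots+b_{r-1}(\tau). \tag{5.1}$$

The laws $\nu_\tau$ and $\mu$ have the same conditional law on $V\cap\Lambda_{r-1}$ given $\Lambda'_r$. Hence
$$H(\nu_\tau;\Lambda_r)-H(\nu_{\tau-1};\Lambda_r)=-d_r(\tau)+H(\nu_\tau;\Lambda_r')-H(\nu_{\tau-1};\Lambda'_r). \tag{5.2}$$

We bound the last difference. Write $E_r=\{i_1,\dots,i_q\}$, where $q\le Cr$. Let $\pi_l$ be the marginal on $\Lambda'_r$ of the law obtained from $\nu_{\tau-1}$ by updating $i_1,\dots,i_l$. Thus $\pi_0$ and $\pi_q$ are the marginals of $\nu_{\tau-1}$ and $\nu_\tau$.

Let $g'$, $g$ and $\bar g$ be the conditional densities of the pixel $i_l$ given the rest of $\Lambda'_r$, under $\pi_l$, $\pi_{l-1}$ and $\mu$ respectively. Both $g'$ and $\bar g$ lie between $c_0$ and $C_0$. The laws $\pi_l$ and $\pi_{l-1}$ agree away from $i_l$, and $\int\log(g/g')\,d\pi_{l-1}\ge0$. Therefore
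$$H(\pi_l;\Lambda'_r)-H(\pi_{l-1};\Lambda'_r)\le\int\log(g'/\bar g)\,d(\pi_l-\pi_{l-1})\le C\|\pi_l-\pi_{l-1}\|_1 .$$

Updates at sites of $V$ commute, so the update at $i_l$ may be performed first. The other updates do not increase the $L^1$ distance. Pinsker's inequality then gives
$$\|\pi_l-\pi_{l-1}\|_1^2\le2K\big(\{i_l\}\,\big|\,(\Lambda_{r+1}\setminus V)\cup\{i_{l+1},\dots,i_q\}\big).$$
The right-hand sides add up to $2b_r(\tau)$. By the Cauchy–Schwarz inequality and the trivial bound $\|\pi_l-\pi_{l-1}\|_1\le2$,
$$H(\nu_\tau;\Lambda_r')-H(\nu_{\tau-1};\Lambda_r')\le C\min\big(r,\sqrt{r\,b_r(\tau)}\big).$$

Now sum (5.2) over a period, so that the left-hand side vanishes. Put $b_r=\sum_{\tau=1}^Qb_r(\tau)$ and $\Sigma_r=b_1+\dots+b_r$. With (5.1), we obtain
$$\Sigma_{r-1}\le\sum_{\tau=1}^Qd_r(\tau)\le C\min\big(r,\sqrt{r\,b_r}\big). \tag{5.3}$$

Suppose that some $\Sigma_r$ is positive. The inequality $b_r\ge c\,\Sigma_{r-1}^2/r$ then forces $\Sigma_r\to\infty$. For large $r$ it gives $\Sigma_r\ge(1+2/r)\Sigma_{r-1}$, so $\Sigma_r$ grows at least quadratically. This contradicts $\Sigma_{r-1}\le Cr$. Hence all $b_r$ vanish, and by (5.3) so do all $d_r(\tau)$.

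Letting $r\to\infty$, we find that under $\nu_{\tau-1}$ each pixel of $V_\tau$ has conditional density $f$ given all the other pixels. Thus $\nu_\tau=\nu_{\tau-1}$ for every $\tau$. The sets $V_\tau$ cover $\mathbb Z^2$, so this common law belongs to $\mathcal G$. $\square$

## References

[1] Abadie, A., Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

[2] Aizenman, M., Lebowitz, J. L. (1988). Metastability effects in bootstrap percolation. *J. Phys. A* 21, 3801–3813.

[3] Bordenave, C., Caputo, P., Salez, J. (2018). Random walk on sparse random digraphs. *Probab. Theory Related Fields* 170, 933–960.

[4] Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138, 305–321.

[5] Efros, A. A., Leung, T. K. (1999). Texture synthesis by non-parametric sampling. *Proc. IEEE Int. Conf. Computer Vision*, 1033–1038.

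[6] Holley, R. A., Stroock, D. W. (1977). In one and two dimensions, every stationary measure for a stochastic Ising model is a Gibbs state. *Comm. Math. Phys.* 55, 37–45.

[7] Lall, U., Sharma, A. (1996). A nearest neighbor bootstrap for resampling hydrologic time series. *Water Resour. Res.* 32, 679–693.

[8] Levina, E., Bickel, P. J. (2006). Texture synthesis and nonparametric resampling of random fields. *Ann. Statist.* 34, 1751–1773.

[9] Lin, N., Smith, A., Zhao, Y. Q. (2026). Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495.

[10] Paget, R., Longstaff, I. D. (1998). Texture synthesis via a noncausal nonparametric multiscale Markov random field. *IEEE Trans. Image Process.* 7, 925–931.

[11] Portier, F., Truquet, L., Yamane, I. Nearest neighbor sampling for covariate shift adaptation. arXiv:2312.09969.

[12] Truquet, L. A nonparametric resampling for non causal random fields and its application to the texture synthesis. Preprint.

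[13] Truquet, L. (2011). On a nonparametric resampling scheme for Markov random fields. *Electron. J. Stat.* 5, 1503–1536.

[14] Wei, L.-Y., Levoy, M. (2000). Fast texture synthesis using tree-structured vector quantization. *Proc. SIGGRAPH*, 479–488.
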